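# Distributed Event-triggered Matrix-variable Convex Optimization with a Dimension-free Number of Rank-one Broadcasts

Claude

*Autonomous unpublished manuscript*

## Abstract

Event-triggered algorithms for distributed matrix-variable optimization reduce how often agents communicate, but a message is usually still a full $m\times n$ matrix. This paper presents a discrete-time algorithm for nonsmooth convex problems with local equality, inequality and set constraints. Its messages consist of rank-one matrices, each encoded in at most $10(m+n)$ bits, and each agent solves one local proximal subproblem per round. For a solvable problem satisfying Slater's condition on a connected undirected graph, the states converge to an optimal solution from any initial condition. From the zero initial state, the averaged states reach accuracy $\varepsilon$ after $O(1/\varepsilon)$ rounds and $O(1/\varepsilon^2)$ rank-one messages. The constants depend on the graph, the threshold, the nuclear and Frobenius norms of a solution and the norm of a multiplier, and not otherwise on $m$ and $n$. We also consider unconstrained problems with Lipschitz costs and a minimizer in a known Schatten $p$-ball, $1\le p<2$. For small $\varepsilon$ and sufficiently large matrices, a routed version of the algorithm uses the least possible number of bits on every connected $N$-agent network, up to a factor $O(\log^3N)$.

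**Keywords:** Matrix-variable convex optimization; distributed algorithm; event-triggered mechanism; rank-one message; global convergence; communication complexity.

## 1. Introduction

In linear matrix equations, image restoration and many learning tasks, the unknown is a large matrix and the data are spread over a network. Distributed algorithms let each agent keep its own cost and constraints and exchange only estimates with its neighbors [2, 3]. When an estimate has $mn$ entries, this exchange can dominate the cost of the computation.

Event-triggered communication is one remedy [4]. Chai, Xia, Qin, Feng and Xu [1] applied it to nonsmooth matrix-variable problems with general local constraints. Their main theorem states that a continuous-time primal–dual algorithm converges to an optimal solution under Slater's condition on a connected undirected graph. Each event transmits two full matrices, and no rate or bound on the total traffic is given. In discrete time, Liu et al. [5] and Huang et al. [6] obtained event-triggered algorithms with ergodic rate $O(1/k)$. For nonsmooth convex costs, $O(1/\varepsilon)$ rounds suffice [7], and this order is optimal for black-box methods in high dimension [8]. Since these methods transmit whole variables, their guarantees amount to $O(mn/\varepsilon)$ real numbers per agent.

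A second remedy is compression. Koloskova et al. [9] let neighbors maintain a public copy of each state, and Vogels et al. [10] used low-rank messages. Compression was combined with event triggering in [11, 12]. These guarantees concern smooth costs and depend on the contraction factor of the compressor, which for rank-one approximation can be as small as $1/\min\{m,n\}$. Two other works are closer to ours in using the nuclear norm. Zheng et al. [13] gave a master–worker Frank–Wolfe method that exchanges only vectors, for smooth costs on a common nuclear-norm ball. Acharya et al. [14] learned linear models from i.i.d. samples with sparse or low-rank messages.

However, these results leave open how much must be transmitted in the setting of [1], where the costs are nonsmooth, unrelated to one another and subject to private constraints. We know of no earlier bound there on the number of rank-one messages that is independent of the matrix size. The main contributions of this paper are as follows.

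- For the problem class of [1], assumed solvable, we obtain convergence to an optimal solution from every initial state using only finitely encoded rank-one messages. The algorithm needs no global parameter of the graph and no bound on the solution. Unlike [1], it runs in discrete time and solves local proximal subproblems.

- From the zero initial state, the averaged states reach accuracy $\varepsilon$ in $O(1/\varepsilon)$ rounds with $O((m+n)/\varepsilon^2)$ bits. For a fixed network and bounded solution and multiplier norms, this is below the $O(mn/\varepsilon)$ real numbers of full-matrix methods whenever $\min\{m,n\}\gg1/\varepsilon$.

- For unconstrained $M$-Lipschitz costs with a minimizer of Schatten $p$-norm at most $R$, put $q=2p/(2-p)$. With these parameters and the graph known, we achieve $O(N\log^3N\,(m+n)(MR/\varepsilon)^q)$ bits in total. Every protocol needs $\Omega(N(m+n)(MR/\varepsilon)^q)$ bits when $\varepsilon\le MR/250$ and $\min\{m,n\}\ge(MR/\varepsilon)^q$. In this regime, solving the problem costs about as much as telling the agents the answer.

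Section 2 collects preliminaries, and Section 3 describes the problem and the algorithm. Section 4 contains the main results, Section 5 gives two applications, and Section 6 concludes. The convergence theorem is proved in the Appendix.

## 2. Preliminaries

### 2.1. Matrices

For $X\in\mathbb R^{m\times n}$ with singular values $\sigma_j$, the Schatten $p$-norm is $\|X\|_{S_p}=(\sum_j\sigma_j^p)^{1/p}$. We write $\|X\|_*$, $\|X\|_F$ and $\|X\|_2$ for the nuclear, Frobenius and spectral norms. The Frobenius inner product satisfies $|\langle X,Y\rangle|\le\|X\|_2\|Y\|_*$. A bold letter denotes a stack $\mathbf X=\mathrm{col}\{X_1,\dots,X_N\}$, and $\|\mathbf X\|$ is its Frobenius norm.

**Definition 2.1.** For a unit vector $u\in\mathbb R^m$, let $[u]$ be obtained by rounding each entry toward zero to a multiple of $1/(8\sqrt m)$. Define $[v]$ for a unit vector $v\in\mathbb R^n$ in the same way. The matrix $[u][v]^T$ is called an *atom*.

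**Lemma 2.1.** *An atom $Q=[u][v]^T$ satisfies $\|Q\|_F\le1$ and $\|Q-uv^T\|_*\le1/4$. It has a self-delimiting code of at most $10(m+n)$ bits.*

*Proof.* We have $\|[u]\|\le1$ and $\|[u]-u\|\le1/8$, and likewise for $v$. This gives both inequalities. The absolute values of the entries of the integer vector $8\sqrt m\,[u]$ sum to at most $8m$. Writing each entry in unary, with a sign bit and a stop bit, takes at most $10m$ bits. The same applies to $v$. □

### 2.2. Graph Theory

Let $\mathcal G$ be an undirected graph on $N\ge2$ agents, with weights $a_{ij}=a_{ji}>0$ on edges and $a_{ij}=0$ otherwise. Put $d_i=\sum_ja_{ij}$, $d=\sum_id_i$ and $\mathcal D=\mathrm{diag}(d_i)$. The Laplacian $L$ satisfies $0\preceq L\preceq2\mathcal D$. Matrices of size $N\times N$ act blockwise on stacks. With $B=L^{1/2}$,

$$\|B\mathbf X\|^2=\sum_{i<j}a_{ij}\|X_i-X_j\|_F^2 .$$

If $\mathcal G$ is connected, then $B\mathbf X=0$ exactly when all blocks agree, and the second smallest eigenvalue $\mu_2$ of $L$ is positive.

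### 2.3. Convex Analysis

We use the sum rule [15, Theorem 23.8]. If the domains of proper convex functions $F_1,\dots,F_N$ have a common relative interior point, then $\partial\sum_iF_i=\sum_i\partial F_i$.

For $\omega>0$, define the potential

$$\Phi(E)=\max_{\|W\|_2\le\omega}\Big\{\langle W,E\rangle-\tfrac12\|W\|_F^2\Big\}.$$

**Lemma 2.2.** *We have $\Phi\ge0$ and $\Phi(0)=0$. Moreover:*

1. *$\Phi(E+E')\le\Phi(E)+\omega\|E'\|_*$ for all $E,E'$.*
2. *If $\|E\|_2>\omega$ and $(u,v)$ is a leading singular pair of $E$, then $\Phi(E-\omega[u][v]^T)\le\Phi(E)-\omega^2/4$.*

*Proof.* Nonnegativity, $\Phi(0)=0$ and part 1 follow from the definition. The maximizer $W(E)$ is the projection of $E$ onto the spectral ball, obtained by clipping the singular values at $\omega$. It is the gradient of $\Phi$, and it is 1-Lipschitz in the Frobenius norm.

In part 2 we have $\langle W(E),uv^T\rangle=\omega$. By Lemma 2.1, $Q=[u][v]^T$ satisfies $\langle W(E),Q\rangle\ge3\omega/4$. Hence

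$$\Phi(E-\omega Q)\le\Phi(E)-\omega\langle W(E),Q\rangle+\tfrac12\omega^2\|Q\|_F^2\le\Phi(E)-\tfrac14\omega^2 .\qquad\square$$

## 3. Problem description and algorithm design

### 3.1. Problem Description

As in [1], consider

$$\min_{X\in\mathbb R^{m\times n}}\ f(X)=\sum_{i=1}^Nf^i(X)\quad\text{s.t.}\quad g^i(X)\le0,\ \ A_iX=b_i,\ \ X\in\Omega^i,\quad i=1,\dots,N. \tag{1}$$

The functions $f^i$ and the components of $g^i$ are finite and convex, and may be nonsmooth. The sets $\Omega^i$ are closed and convex, and may be unbounded. Only agent $i$ knows the data with index $i$.

**Assumption 1.** Problem (1) has an optimal solution. Some $\hat X$ in the relative interior of every $\Omega^i$ satisfies $g^i(\hat X)<0$ and $A_i\hat X=b_i$ for all $i$.

**Assumption 2.** The graph $\mathcal G$ is undirected and connected.

Let $f^*$ be the optimal value. Let $F_i$ equal $f^i$ where agent $i$'s constraints hold and $+\infty$ elsewhere. Then (1) is equivalent to

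$$\min_{\mathbf X}\ F(\mathbf X)=\sum_{i=1}^NF_i(X_i)\quad\text{s.t.}\quad B\mathbf X=0. \tag{2}$$

**Remark 1.** These are the assumptions of [1]. Existence of an optimal solution is used there as well. We list it because it does not follow from convexity.

### 3.2. Distributed Event-triggered Algorithm Design

Fix a threshold $\omega>0$. Agent $i$ has states $X_i^k,\lambda_i^k\in\mathbb R^{m\times n}$ with arbitrary initial values. It also has a public matrix $\tilde S_i$, initially zero, of which its neighbors keep copies.

Round $k=1,2,\dots$ takes place at time $k$. Agent $i$ first forms the signal and the triggering function

$$S_i^k=k\,(X_i^{k-1}+\lambda_i^{k-1}),\qquad \psi_i=\|S_i^k-\tilde S_i\|_2-\omega .$$

If $\psi_i\le0$, the agent stays silent. Otherwise an event occurs, and the agent repeats

$$\tilde S_i\leftarrow\tilde S_i+\omega[u][v]^T,\qquad (u,v)\text{ a leading singular pair of }S_i^k-\tilde S_i, \tag{3}$$

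until $\psi_i\le0$. It broadcasts these atoms in one packet, and its neighbors update their copies. The loop is finite by Lemma 2.2. If $\tilde S_i^k$ denotes the resulting public matrix, the measurement error satisfies

$$E_i^k=S_i^k-\tilde S_i^k,\qquad\|E_i^k\|_2\le\omega. \tag{4}$$

With $\alpha_k=k/(k+1)$, the agent then updates

$$\begin{cases}
X_i^k=\displaystyle\arg\min_X\Big\{F_i(X)+\frac{\big\langle\sum_ja_{ij}(\tilde S_i^k-\tilde S_j^k),X\big\rangle+4\omega d_i\|X\|_*}{k+1}+\frac{3d_i}2\|X-\alpha_kX_i^{k-1}\|_F^2\Big\},\\[3mm]
\lambda_i^k=\alpha_k\lambda_i^{k-1}+X_i^k .
\end{cases} \tag{5}$$

The minimizer exists and is unique by strong convexity. The averaged state is

$$\bar X_i^k=\frac2{k(k+3)}\sum_{l=1}^k(l+1)X_i^l .$$

For $k\ge1$, both $X_i^k$ and $\bar X_i^k$ satisfy agent $i$'s constraints exactly.

**Remark 2.** The trigger measures the error in the spectral norm, so many small singular values can remain unsent. The error may therefore be large in the Frobenius norm, which is the norm used in [1]. In the analysis it is paired only with the current states, and its effect is bounded by their nuclear norms. The vanishing nuclear-norm term in (5) absorbs this effect. It also bounds the nuclear norm of the signal increments, and hence the number of atoms. This pairing is the main new idea.

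**Remark 3.** Several ingredients come from earlier work. Without the trigger, the nuclear-norm term and the factors $\alpha_k$, iteration (5) is the Chambolle–Pock method [16] in the distributed form of Malitsky [17], with local step sizes. The factors $\alpha_k$ are Halpern-type anchoring [18]. Public copies appear in [9], and thresholding of an accumulated residual appears in [19]. The loop (3) is a form of matching pursuit [20], and the rounding scale in Definition 2.1 follows [21].

## 4. Main Results

Define

$$\mathcal Z=\{(\mathbf X,\mathbf y):B\mathbf X=0,\ -B\mathbf y\in\partial F(\mathbf X)\},\qquad
\mathcal Y=\{\mathbf y:F(\mathbf X)+\langle\mathbf y,B\mathbf X\rangle\ge f^*\ \text{for all }\mathbf X\}.$$

**Theorem 4.1.** *Under Assumptions 1–2, $\mathcal Y$ is nonempty, closed and convex. A pair $(\mathbf X,\mathbf y)$ lies in $\mathcal Z$ if and only if $\mathbf X$ solves (2) and $\mathbf y\in\mathcal Y$.*

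*Let $\mathbf y^*$ be the least-norm element of $\mathcal Y$, and put $\Lambda=\|\mathbf y^*\|$. For any optimal $X^*$ there are $G_i\in\partial F_i(X^*)$ with $\sum_iG_i=0$. For any such choice, the equation $L\boldsymbol\nu=-\mathbf G$ has a solution, and*

$$\Lambda^2\le\|B\boldsymbol\nu\|^2=-\langle\mathbf G,\boldsymbol\nu\rangle\le\|\mathbf G\|^2/\mu_2 . \tag{6}$$

*Proof.* A pair lies in $\mathcal Z$ exactly when $B\mathbf X=0$ and $\mathbf X$ minimizes $F+\langle\mathbf y,B\,\cdot\,\rangle$. Comparing with stacks whose blocks agree shows that $\mathbf X$ then solves (2) and that the minimum is $f^*$. Hence $\mathbf y\in\mathcal Y$. The converse is immediate, and $\mathcal Y$ is an intersection of closed half-spaces.

By Assumption 1, $\hat X$ lies in the relative interior of every $\operatorname{dom}F_i$. The sum rule gives the matrices $G_i$. They sum to zero, so Assumption 2 gives $\boldsymbol\nu$. Then $B\boldsymbol\nu\in\mathcal Y$, and (6) follows. □

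We can now state the convergence theorem.

**Theorem 4.2.** *Let Assumptions 1–2 hold, let $\omega>0$, and run (3)–(5).*

1. *For every initial state and every $i$, both $X_i^k$ and $\bar X_i^k$ converge to $X^\dagger$, the unique minimizer of $8\omega\|X\|_*+3\|X\|_F^2$ over the optimal solutions of (1).*

2. *Suppose that $\mathbf X^0=\boldsymbol\lambda^0=0$. For any feasible point $Z$ of (1), put*

$$\Gamma_k=d\Big(4\omega\|Z\|_*+\tfrac32\|Z\|_F^2\Big)+\tfrac12\Lambda^2+k\,\big(f(Z)-f^*\big). \tag{7}$$

*Then, for all $k\ge1$,*

$$|F(\bar{\mathbf X}^k)-f^*|\le\frac{10\Gamma_k}k,\qquad\|B\bar{\mathbf X}^k\|\le\frac{4\sqrt{2\Gamma_k}}k, \tag{8}$$

$$\sum_{l=1}^k\sum_{i=1}^Nd_i\|X_i^l\|_*\le\frac{(k+1)\Gamma_k}{2\omega}. \tag{9}$$

*Proof.* See Appendix. □

Next we bound the communication. Let $K_i(k)$ be the number of atoms that agent $i$ broadcasts in rounds $1,\dots,k$.

**Theorem 4.3.** *The algorithm has no Zeno behavior: two events of the same agent are at least one time unit apart, and each packet is finite. Under the hypotheses of Theorem 4.2(2),*

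$$\sum_{i=1}^Nd_iK_i(k)\le\frac{6\Gamma_k}{\omega^2}\,k^2 . \tag{10}$$

*Proof.* The first assertion follows from the construction and Lemma 2.2. For (10), note that $S_i^1=0$, and that (5) gives

$$S_i^{l+1}-S_i^l=2(l+1)X_i^l-lX_i^{l-1}.$$

Follow the nonnegative quantity $\Phi(S_i-\tilde S_i)$, which starts at zero. By Lemma 2.2, a change of the signal raises it by at most $\omega$ times the nuclear norm of the change. Each atom lowers it by at least $\omega^2/4$. Therefore

$$K_i(k)\le\frac4\omega\sum_{l=1}^{k-1}\|S_i^{l+1}-S_i^l\|_*\le\frac{12k}\omega\sum_{l=1}^{k-1}\|X_i^l\|_* .$$

Multiply by $d_i$ and sum over $i$. For $k\ge2$, inequality (9) at $k-1$ and $\Gamma_{k-1}\le\Gamma_k$ give (10). For $k=1$, no atom is sent. □

**Remark 4.** If $Z$ is optimal, then $\Gamma_k$ is constant in $k$. Thus (8) and (10) give accuracy $\varepsilon$ after $O(1/\varepsilon)$ rounds and $O(1/\varepsilon^2)$ atoms. The sizes $m$ and $n$ do not appear in (7)–(10). They enter only through the length of an atom's code.

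**Remark 5.** For small matrices, an agent may send $S_i^k$ itself whenever its packet would contain more than $\min\{m,n\}$ atoms. Theorem 4.2 is unaffected, because its proof uses the trigger only through (4). The potential drops to zero, by more than $\min\{m,n\}\,\omega^2/4$. So (10) still holds when such a message is counted as $\min\{m,n\}$ atoms. This variant sends $O(mn)$ numbers per round at most, and thus also retains the order of the full-matrix guarantees.

We now show that this traffic is essentially the least possible. Fix $1\le p<2$, and put $q=2p/(2-p)$. Let $\mathcal P_p(M,R)$ be the class of unconstrained problems (1) in which every $f^i$ is $M$-Lipschitz for $\|\cdot\|_F$ and some minimizer satisfies $\|X^*\|_{S_p}\le R$.

In a *protocol*, agents send bits over the edges of $\mathcal G$. The graph and the parameters $p,M,R,\varepsilon$ are common knowledge. An agent's messages and its output $X_i^{\rm out}$ are functions of its own cost, a shared random seed and the bit string it has received. In particular, timing carries no information. The *cost* is the total number of bits sent over all edges. The protocol is *$\varepsilon$-accurate* if, on every problem in the class,

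$$\frac1N\sum_{i=1}^N\mathbb E\,\frac{f(X_i^{\rm out})-f^*}N\le\varepsilon .$$

**Theorem 4.4.** *Let $\mathcal G$ be connected and $0<\varepsilon\le MR$. There is a deterministic $\varepsilon$-accurate protocol for $\mathcal P_p(M,R)$ with cost at most*

$$C_p\,N\lceil\log_2N\rceil^3\,(m+n)\,(MR/\varepsilon)^q,$$

*where $C_p$ depends only on $p$.*

*Proof.* We run (3)–(5) from zero on a weighted virtual tree and relay its packets through $\mathcal G$. Put

$$J=\lceil\log_2N\rceil,\qquad\beta=M/R,\qquad T=NJMR,\qquad s=330MR/\varepsilon .$$

*The tree.* Traverse a spanning tree of $\mathcal G$ depth-first, in at most $2N$ steps. Number the agents $0,\dots,N-1$ in the order of their first visits, which occur at steps $\tau_0<\dots<\tau_{N-1}$.

For $i\ge1$, let $2^{e(i)}$ be the largest power of two dividing $i$, and give $i$ the parent $\pi(i)=i-2^{e(i)}$. Put $\ell_i=\tau_i-\tau_{\pi(i)}$. The traversal joins $i$ to $\pi(i)$ in $\ell_i$ steps, and we give this virtual edge the weight $\beta\ell_i$. In the rest of the proof, $B$, $d_i$ and $\Lambda$ refer to the virtual tree.

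The subtree of $i$ has $n_i\le2^{e(i)}\le\ell_i$ agents. For each of the at most $J$ values of $e(i)$, the intervals $[\pi(i),i]$ are disjoint. Hence $\sum_i\ell_i\le2NJ$ and $d\le4\beta NJ$. By the triangle and Cauchy–Schwarz inequalities, every stack satisfies

$$M\sum_j\|X_j-X_0\|_F\le M\sum_{i\ge1}n_i\|X_i-X_{\pi(i)}\|_F\le M\Big(\sum_{i\ge1}\frac{n_i^2}{\beta\ell_i}\Big)^{1/2}\|B\mathbf X\|\le\sqrt{2T}\,\|B\mathbf X\| . \tag{11}$$

In (6) we have $\|G_j\|_F\le M$ and $\sum_jG_j=0$. Thus

$$\|B\boldsymbol\nu\|^2=-\sum_j\langle G_j,\nu_j-\nu_0\rangle\le\sqrt{2T}\,\|B\boldsymbol\nu\|,$$

and so $\Lambda^2\le2T$.

*The parameters.* Obtain $Z$ from $X^*$ by deleting the singular values not exceeding $\theta=Rs^{-2/(2-p)}$. Then

$$\|Z-X^*\|_F^2\le\theta^{2-p}R^p=R^2/s^2,\qquad\|Z\|_*\le\theta^{1-p}R^p=Rs^{q/2-1},\qquad\|Z\|_F\le R .$$

Choose $\omega=Rs^{1-q/2}$ and $k=\lceil Js\rceil\le2Js$. Since $dR^2\le4T$ and $f(Z)-f^*\le NMR/s$, formula (7) gives

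$$\Gamma_k\le22T+T+2T=25T .$$

*Accuracy.* Let $X_i^{\rm out}=\bar X_i^k$. Lipschitz continuity, (11) and (8) give

$$\frac1N\sum_if(\bar X_i^k)-f^*\le F(\bar{\mathbf X}^k)-f^*+2M\sum_j\|\bar X_j^k-\bar X_0^k\|_F\le\frac{250T+80T}k\le N\varepsilon .$$

*Cost.* An atom broadcast by agent $i$ makes at most $d_i/\beta$ edge crossings in $\mathcal G$. By (10), the total number of such crossings is at most

$$\frac{6\Gamma_kk^2}{\beta\omega^2}\le\frac{150NJR^2k^2}{\omega^2}\le600NJ^3s^q .$$

Send the packets in a fixed order. Precede each atom by a 1, and end each packet, including an empty one, by a 0. Then no information is carried by timing. An atom costs at most $10(m+n)+1$ bits per crossing, and the end markers cost at most $kd/\beta\le8NJ^2s$ bits in total. □

**Theorem 4.5.** *Suppose that $\varepsilon\le MR/250$ and $\min\{m,n\}\ge(MR/\varepsilon)^q$. On any graph with $N\ge2$ agents, every $\varepsilon$-accurate protocol for $\mathcal P_p(M,R)$ has expected cost at least*

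$$2^{-10}\,50^{-q}\,N(m+n)(MR/\varepsilon)^q$$

*on some problem in the class.*

*Proof.* Assume $n\ge m$ without loss of generality. Put

$$r=\big\lfloor(MR/(50\varepsilon))^q\big\rfloor,\qquad\delta=Rr^{-1/q}.$$

Then $25\le r\le m$ and $\delta\ge50\varepsilon/M$.

Consider the matrices whose first $r$ rows have entries $\pm\delta/\sqrt{rn}$ and whose other rows vanish. Each has Schatten $p$-norm at most $r^{1/p-1/2}\delta=R$. By Hoeffding's inequality, a Hamming ball of radius $rn/4$ contains at most a fraction $e^{-rn/8}$ of the sign patterns. A greedy choice therefore gives a set $\mathcal A$ of at least $e^{rn/8}$ such matrices, with pairwise Frobenius distances at least $\delta$.

Draw $A$ uniformly from $\mathcal A$. Give $\lfloor N/2\rfloor$ fixed agents the cost $M\|X-A\|_F$, and give the others the cost zero. Since $\lfloor N/2\rfloor\ge N/3$, accuracy implies

$$\sum_i\mathbb E\|X_i^{\rm out}-A\|_F\le3N\varepsilon/M .$$

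Hence at least $N/4$ agents with zero cost function have expected distance at most $12\varepsilon/M$. By Markov's inequality, each of them satisfies $\|X_i^{\rm out}-A\|_F<\delta/2$ with probability at least $1/2$.

Fix such an agent, and put $b=\log_2|\mathcal A|-3$. For each seed there are fewer than $2^{b+1}$ received strings of length at most $b$. Each determines an output that is at distance less than $\delta/2$ from at most one member of $\mathcal A$. So the probability of being this close after receiving at most $b$ bits is at most $1/4$. The agent therefore receives more than $b$ bits with probability at least $1/4$.

Since $b\ge rn/8-3\ge rn/16$, the expected cost is at least $Nb/16\ge Nrn/256$. Finally, $n\ge(m+n)/2$ and $r\ge\frac12(MR/(50\varepsilon))^q$. □

**Remark 6.** Theorem 4.5 is a packing argument of the kind used by Tsitsiklis and Luo [22], and its exponent is that of the entropy numbers of Schatten classes [23]. It counts only the bits needed to learn the answer. The substance of Theorem 4.4 is that finding the answer needs no more, apart from a constant and the factor $\lceil\log_2N\rceil^3$.

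## 5. Applications for matrix-variable optimization

The following are consequences of Section 4 for the zero initial state. No numerical experiments are reported.

### 5.1. Application in solving linear matrix equation

Suppose that agent $i$ knows a block $U_iX=V_i$ of a linear matrix equation, together with local constraints. Put $f^i(X)=\|U_iX-V_i\|_F^2$. Assume that the full equation has a feasible solution $X^*$ with rank at most $r$ and $\|X^*\|_F\le D$.

Then $0\in\partial F_i(X^*)$ for every $i$, so $\Lambda=0$. Slater's condition is unnecessary here, since it was used only to produce the matrices $G_i$ in Theorem 4.1. With $\omega=D/\sqrt r$ and $Z=X^*$, we have $\Gamma_k\le\frac{11}2dD^2$. Hence

$$\sum_i\|U_i\bar X_i^k-V_i\|_F^2\le\frac{55dD^2}k,\qquad\frac1d\sum_id_iK_i(k)\le33rk^2 .$$

The number of atoms is controlled by the rank of the solution, although the iterates need not have low rank.

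### 5.2. Application in image restoration

Suppose that agent $i$ holds a degraded frame $O_i$ and known blur matrices $H_1^i,H_2^i$ of spectral norm at most one. Put $f^i(X)=\|H_1^iXH_2^i-O_i\|_F$, and let every $\Omega^i$ be the box $[0,255]^{m\times n}$. Assumption 1 holds.

At a solution $X^*$, choose $\xi_i\in\partial f^i(X^*)$ whose mean $\bar\xi$ is such that $-\bar\xi$ is normal to the box. The matrices $G_i=\xi_i-\bar\xi$ satisfy $\|\mathbf G\|^2\le N$, so (6) gives $\Lambda^2\le N/\mu_2$. Thus (8) and (10) depend on the resolution only through $\|X^*\|_*$ and $\|X^*\|_F$. The joint estimation of image and blur considered in [1] is nonconvex and is not covered.

## 6. Conclusions

A spectral-norm trigger paired with a vanishing nuclear-norm term solves the constrained problems of [1] with finitely encoded rank-one messages. Under Assumptions 1–2, the states converge from every initial condition. From zero, the averaged states attain the rate $O(1/k)$ with $O(k^2)$ atoms, and the constants do not depend explicitly on the matrix size. For unconstrained Lipschitz problems with solutions in a Schatten $p$-ball, the routed algorithm is optimal up to $O(\log^3N)$ in the regime of Theorem 4.5.

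The price is a proximal subproblem at each agent in each round. We have not determined the optimal bit cost when $\min\{m,n\}$ is much smaller than $(MR/\varepsilon)^q$, or whether the logarithmic factor is necessary.

## Appendix

*Proof of Theorem 4.2.* Put

$$P=3\mathcal D-L,\qquad h(\mathbf X)=4\omega\sum_id_i\|X_i\|_*,\qquad\mathbf y^k=B\boldsymbol\lambda^k,\qquad z^k=(\mathbf X^k,\mathbf y^k).$$

Since $P\succeq\mathcal D\succ0$, the formula $\|(\mathbf X,\mathbf y)\|_P^2=\langle\mathbf X,P\mathbf X\rangle+\|\mathbf y\|^2$ defines a Euclidean norm. Define also

$$\Theta(\mathbf X,\mathbf y)=h(\mathbf X)+\tfrac12\|(\mathbf X,\mathbf y)\|_P^2,\qquad\Delta(\mathbf X)=F(\mathbf X)-f^*+\langle\mathbf y^*,B\mathbf X\rangle .$$

The function $\Delta$ is convex, and it is nonnegative because $\mathbf y^*\in\mathcal Y$.

**Step 1: the basic inequality.** By (5),

$$\mathbf y^k-\alpha_k\mathbf y^{k-1}=B\mathbf X^k,\qquad\frac{\mathbf S^k}{k+1}=\boldsymbol\lambda^k-(\mathbf X^k-\alpha_k\mathbf X^{k-1}).$$

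As $\tilde{\mathbf S}^k=\mathbf S^k-\mathbf E^k$, the optimality condition in (5) reads

$$-B\mathbf y^k-P(\mathbf X^k-\alpha_k\mathbf X^{k-1})+\frac{L\mathbf E^k}{k+1}\in\partial F(\mathbf X^k)+\frac{\partial h(\mathbf X^k)}{k+1}. \tag{12}$$

Fix a feasible $Z$, and let $\mathbf Z$ be the stack with all blocks equal to $Z$. Put

$$z=(\mathbf Z,\mathbf y^*),\qquad\eta=f(Z)-f^*,\qquad V_k=\tfrac12\|z^k-z\|_P^2,\qquad\rho_k=\|z^k-\alpha_kz^{k-1}\|_P^2 .$$

Since $B\mathbf Z=0$, we have $\Theta(z)=d(4\omega\|Z\|_*+\frac32\|Z\|_F^2)+\frac12\Lambda^2$, and therefore $\Gamma_k=\Theta(z)+k\eta$.

Apply the subgradient inequality for (12) at $\mathbf Z$, and add $\langle\mathbf y^*,B\mathbf X^k\rangle$ to both sides. This gives

$$\Delta(\mathbf X^k)-\eta+\frac{h(\mathbf X^k)-h(\mathbf Z)}{k+1}\le-\langle z^k-\alpha_kz^{k-1},z^k-z\rangle_P+\frac{\langle L\mathbf E^k,\mathbf X^k\rangle}{k+1}.$$

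The first term on the right equals $\frac12\|\alpha_kz^{k-1}-z\|_P^2-V_k-\frac12\rho_k$. Moreover,

$$\tfrac12\|\alpha_kz^{k-1}-z\|_P^2=\alpha_kV_{k-1}+\frac{\|z\|_P^2-\alpha_k\|z^{k-1}\|_P^2}{2(k+1)} .$$

Multiplying by $k+1$ yields

$$(k+1)\big(V_k+\Delta(\mathbf X^k)-\eta\big)\le kV_{k-1}+\zeta_k, \tag{13}$$

where

$$\zeta_k=\Theta(z)-h(\mathbf X^k)-\frac{\alpha_k}2\|z^{k-1}\|_P^2+\langle L\mathbf E^k,\mathbf X^k\rangle-\frac{k+1}2\rho_k .$$

By (4), the $i$-th block of $L\mathbf E^k$ has spectral norm at most $2d_i\omega$. Hence $|\langle L\mathbf E^k,\mathbf X^k\rangle|\le\frac12h(\mathbf X^k)$, and

$$\zeta_k\le\Theta(z)-\tfrac12h(\mathbf X^k)-\frac{k+1}2\rho_k . \tag{14}$$

Sum (13), using (14) and $\sum_{l=1}^k(l+1)\le k(k+1)$. We obtain

$$(k+1)V_k+\sum_{l=1}^k(l+1)\Delta(\mathbf X^l)+\frac12\sum_{l=1}^kh(\mathbf X^l)\le V_0+k\Theta(z)+k(k+1)\eta . \tag{15}$$

**Step 2: proof of part 2.** For the zero initial state, $V_0=\frac12\|z\|_P^2\le\Theta(z)$. So the right side of (15) is at most $(k+1)\Gamma_k$. All terms on the left are nonnegative. This proves (9) and $V_k\le\Gamma_k$. By Jensen's inequality it also gives

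$$0\le\Delta(\bar{\mathbf X}^k)\le\frac{2(k+1)\Gamma_k}{k(k+3)}\le\frac{2\Gamma_k}k .$$

By (5), $(k+1)\boldsymbol\lambda^k=\sum_{l=1}^k(l+1)\mathbf X^l$. Therefore

$$\|B\bar{\mathbf X}^k\|\le\frac2k\|\mathbf y^k\|\le\frac2k\big(\Lambda+\sqrt{2V_k}\big)\le\frac{4\sqrt{2\Gamma_k}}k ,$$

where we used $\Lambda\le\sqrt{2\Gamma_k}$. Finally,

$$|F(\bar{\mathbf X}^k)-f^*|\le\Delta(\bar{\mathbf X}^k)+\Lambda\|B\bar{\mathbf X}^k\|\le\frac{10\Gamma_k}k .$$

This proves (8).

**Step 3: proof of part 1.** Now let the initial state be arbitrary. The point $X^\dagger$ exists and is unique, because it minimizes a strongly convex function on a nonempty closed convex set. Take $Z=X^\dagger$, so that $\eta=0$. By Theorem 4.1, $z$ minimizes $\Theta$ over $\mathcal Z$. By (15), $V_k\le\max\{V_0,\Theta(z)\}$, so the sequence $z^k$ is bounded.

We claim that $\limsup_k\zeta_k\le0$. The argument is of the subsequence type used for anchored iterations in [24]. Suppose instead that $\zeta_k\ge c>0$ along a subsequence. By (14), $\rho_k\to0$ along it. Passing to a further subsequence, we may assume that $z^k\to z'=(\mathbf X',\mathbf y')$. Then $z^{k-1}\to z'$ as well, and

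$$B\mathbf X^k=\mathbf y^k-\alpha_k\mathbf y^{k-1}\to0 .$$

The errors $\mathbf E^k$ and the subgradients of $h$ are bounded, and $\partial F$ has a closed graph. So (12) gives $-B\mathbf y'\in\partial F(\mathbf X')$. Since also $B\mathbf X'=0$, we have $z'\in\mathcal Z$. Furthermore,

$$\langle L\mathbf E^k,\mathbf X^k\rangle=\langle B\mathbf E^k,B\mathbf X^k\rangle\to0 .$$

Along this subsequence, the definition of $\zeta_k$ now gives $\limsup\zeta_k\le\Theta(z)-\Theta(z')\le0$. This contradiction proves the claim.

Summing (13) and dropping the nonnegative terms $\Delta(\mathbf X^l)$ gives

$$V_k\le\frac{V_0+\sum_{l=1}^k\zeta_l}{k+1}.$$

By the claim, $V_k\to0$. Hence $X_i^k\to X^\dagger$ for every $i$, and the weighted averages $\bar X_i^k$ have the same limit. □
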